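# Asymptotically Tight Competitive Ratios for Batch Selection in Symmetric Online Matching with Random Durations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ostasos (Chen, Zheng and Yu, INFOCOM 2021) solves online bipartite matching by switching among algorithms that decide when to clear the market. We determine how far its guarantee can be improved when both sides have the same arrival and duration distributions, independent of the weights. Let $d$ be the duration and $\tau=\mathbb E d$. In a stationary market, the worst-case competitive ratio of batch size $b$ is at least $\gamma_b=(\mathbb E\min\{d,b\})^2/(b(2\tau-1))$, up to a factor $1-1/\tau$, even when weights are correlated through vertex types. In thick markets whose durations have a bounded coefficient of variation, no online rule for choosing the clearing times guarantees more than $\sup_b\gamma_b+o(1)$. For memoryless durations this limit is $\gamma^*=0.2036\ldots$. With i.i.d. weights and memoryless durations, a rule that knows only the departure rates attains $(1-\bar\lambda)\gamma^*$ for every fixed sequence of arrival and departure rates. Here $\bar\lambda$ is the largest arrival probability per step, which vanishes as the steps become short.**

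***Index Terms*—Online bipartite matching, batching, algorithm selection, competitive ratio, non-stationary arrivals**

## I. Introduction

A car-hailing platform must decide how long to collect passengers and drivers before matching them. A longer wait offers more pairs, but some participants leave without warning. The right wait depends on distributions that may change over time.

Chen, Zheng and Yu [1] model this as generalized online bipartite matching (GOBM). Their framework, Ostasos, selects among Batch algorithms and deep Q-learning networks (DQNs), and restarts when it detects a change. Its guarantee for GOBM comes from a lower bound for the best Batch candidate [1, Theorem 4 and Corollary 1]. That bound is a nested sum that depends on the weight distribution, and no upper bound accompanies it.

There are three ways in which the guarantee might be improved: a sharper analysis of Batch, better learned candidates, or a better response to distribution changes. We give asymptotically tight answers for all three. As in GOBM, the two sides have the same arrival and duration distributions.

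The first contribution concerns changing distributions. For i.i.d. weights and memoryless durations, we give a clearing rule with ratio $(1-\bar\lambda)\gamma^*$, where
$$\gamma^*=\max_{x>0}\frac{(1-e^{-x})^2}{2x}=0.2036\ldots$$
The rates may change in every step, along any sequence fixed in advance. The rule uses the current departure rate. It needs no information about arrival rates or the weight distribution (Theorem 1).

The second contribution is a closed-form guarantee for Batch under every stationary duration distribution with finite mean. The guarantee is $\gamma_b$ when $\mathbb E\min\{d,b\}\le\tau-1$, and at least $(1-1/\tau)\gamma_b$ otherwise. In the first case it is exact if unmatched vertices are discarded. The weights may depend on i.i.d. vertex types, such as locations (Theorem 2).

The third contribution is the matching impossibility result. In thick stationary markets whose durations have a bounded coefficient of variation, no online choice of clearing times guarantees more than $\sup_b\gamma_b+o(1)$ (Theorem 3). This covers every selector over the Batch and DQN candidates of [1], however they are trained. For memoryless durations the hard instance has i.i.d. weights, so it is a GOBM instance, and the constant $\gamma^*$ is optimal.

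## II. A Motivating Example

Suppose that each side receives $\lambda$ vertices per step on average, and that durations are geometric with a large mean $\tau$. Suppose also that valuable edges are so rare that they almost never share an endpoint. The offline optimum collects nearly all of them. Each vertex overlaps in time with about $2\lambda\tau$ possible partners.

Now use batches of length $x\tau$, and ignore the vertices left over from earlier batches. A vertex survives until its batch ends with probability about $(1-e^{-x})/x$. It then meets about $\lambda\tau(1-e^{-x})$ partners. Hence Batch sees a fraction $(1-e^{-x})^2/(2x)\le\gamma^*$ of the valuable edges.

This calculation treats one instance and one policy. Other instances could be worse, since valuable edges may conflict and arrivals may come in bursts. Other policies could be better, since they can inspect the graph before clearing it. The following sections show that, under the stated assumptions, neither possibility changes the answer.

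## III. A Framework for Clearing Policies

### A. Problem Statement and Preliminaries

In step $t\in\{1,\dots,T\}$, each side independently receives one vertex with probability $\lambda_t$. Put $\bar\lambda=\max_t\lambda_t$. A vertex with duration $d\ge1$ is *present* for $d$ steps, starting with its arrival. Its duration is hidden. Opposite vertices are adjacent if they are present in a common step. $\mathrm{OPT}$ is the maximum weight of a matching in this graph.

We consider two kinds of market.

- **Stationary:** $\lambda_t=\lambda>0$, and durations are i.i.d. with mean $\tau<\infty$. We write $s_j=\Pr(d>j)$ and $\tau_b=\sum_{j=0}^{b-1}s_j=\mathbb E\min\{d,b\}$. In the long run, $\lambda^2(2\tau-1)$ edges appear per step.
- **Memoryless:** each vertex present in step $t$ independently stays for step $t+1$ with probability $\sigma_t\in(0,1)$. The sequences $(\lambda_t)$ and $(\sigma_t)$ are arbitrary but fixed in advance.

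The weight of a pair is $w_{uv}=W(\xi_u,\xi_v,\xi_{uv})$, where $W\ge0$ has a finite positive mean. The variables $\xi$ are uniform on $[0,1]$ and independent of each other, of the arrivals and of the durations. We call such weights *type-based*. They are *i.i.d.*, as in [1], if $W$ depends only on $\xi_{uv}$.

**Definition 1.** *A vertex is* waiting *if it is present and has been neither matched nor discarded. A* clearing policy *is an online, possibly randomized policy with two actions after the arrivals of each step. It either does nothing, or* clears *by committing to a maximum-weight matching of the waiting vertices. The vertices left over keep waiting in the* remain model *and are removed in the* discard model *[2].*

$\mathrm{Batch}_b$ clears every $b$ steps. The Greedy, Batch, RQL and DQN algorithms in [1] are all clearing policies. So is any scheme that switches among them.

A *Poisson batch of size $m$* is a complete bipartite graph whose sides have independent $\mathrm{Poisson}(m)$ sizes. Let $F(m)$ be its expected maximum matching weight. We use the Mecke formula [3, Theorem 4.4]. It evaluates an expected sum over vertices, or pairs of vertices, by adding them to an independent copy of the batch and integrating against their intensity.

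**Lemma 1.** *Suppose that the side sizes of a complete bipartite graph are independent, and each is a sum of independent Bernoulli variables with total mean $m$. Then its expected maximum matching weight is at least $F(m)$.*

*Proof.* With one side fixed, the optimal assignment value is submodular in the vertex set of the other side [4]. By exchangeability, its expectation is concave in each side size separately. A concave $f$ on the nonnegative integers satisfies $\mathbb Ef(\mathrm{Poisson}(r))\le f(0)+r(f(1)-f(0))$. Thus replacing the Bernoulli variables one at a time by Poisson variables of the same mean cannot increase the value. □

### B. Algorithm Design

Let $\beta=1.2564\ldots$ be the positive root of $e^\beta=1+2\beta$. It is the maximizer in the definition of $\gamma^*$. Put $c=1-e^{-\beta}$. Then
$$\gamma^*=\frac{c^2}{2\beta},\qquad c\le\frac34,\qquad \frac1c=1+\frac1{2\beta}\ge1+\frac1e. \tag{1}$$

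Algorithm 1 measures time by cumulative departure hazard and clears at regular intervals on this scale.

> **Algorithm 1: Hazard-Batch**
> 1. Draw $U$ uniformly from $[0,\beta)$ and set $H_1=0$.
> 2. In step $t<T$, set $H_{t+1}=H_t+\ln(1/\sigma_t)$. In step $T$, set $H_{T+1}=\infty$.
> 3. Clear in step $t$ if $[H_t,H_{t+1})$ contains a point of the grid $U+\beta\mathbb Z$.

For constant $\sigma_t$, this is Batch with a random starting phase, up to rounding.

### C. Theoretical Analysis

The analysis uses three functions on $[0,\infty)$:
$$g(x)=\tfrac x2(1-e^{-2x}),\qquad \Psi(x)=x(1-e^{-x}),\qquad \Theta(x)=x\Psi'(x).$$

**Lemma 2.** *There is a convex function $h$ with $0\le h\le g$ and $\Theta(x)\le 2h(cx)/c^2$ for all $x\ge0$.*

*Proof.* Let $h=g$ on $[0,\frac12]$ and $h(x)=\frac x2-\frac1{4e}$ for $x\ge\frac12$. The two pieces agree in value and slope at $\frac12$, and $g''(x)=2(1-x)e^{-2x}$. So $h$ is convex. Also $h\le g$, because $xe^{-2x}\le\frac1{2e}$.

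By (1), $\Psi''(x)=(2-x)e^{-x}\le2e^{-3x/2}\le2e^{-2cx}$. Integration gives
$$\Theta(x)\le x(1-e^{-2cx})/c=2g(cx)/c^2,$$
which settles the range $cx\le\frac12$.

Beyond that range, $2h(cx)/c^2$ has slope $1/c$. We have $\Theta'(x)=1+(3x-1-x^2)e^{-x}$ and $\Theta''(x)=(x-1)(x-4)e^{-x}$, and $\Theta'(x)\to1$ as $x\to\infty$. Hence $\Theta'\le\Theta'(1)=1+1/e\le1/c$. □

**Theorem 1.** *In every memoryless market with i.i.d. weights, and in both the remain and discard models, the reward $\mathrm{ALG}$ of Algorithm 1 satisfies*
$$\mathbb E[\mathrm{ALG}]\ge(1-\bar\lambda)\,\gamma^*\,\mathbb E[\mathrm{OPT}].$$

*Proof.* Place the arrivals of step $t$ at the point $H_t$ of the real line, and give them independent exponential lifetimes of mean one. Declare a vertex present in step $t'$ when it is alive at $H_{t'}$. This reproduces the market. Define
$$\mu(x)=\sum_{t:H_t\le x}\lambda_te^{-(x-H_t)},\qquad m(x)=\mu(x)-e^{-\beta}\mu(x-\beta).$$
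On each side, $\mu(x)$ is the expected number of vertices alive at $x$. The function $m(x)$ counts only those placed in $(x-\beta,x]$.

*The algorithm.* Let $x\in[H_t,H_{t+1})$ be a grid point. All vertices placed in $(x-\beta,x]$ and alive at $x$ are waiting at the clearing of step $t$. Only the first grid point of $[H_t,H_{t+1})$ can have such vertices, so no clearing is counted twice. Lemma 1 and averaging over $U$ give
$$\mathbb E[\mathrm{ALG}]\ge\frac1\beta\int F(m(x))\,dx. \tag{2}$$

We may take $W$ to be nonincreasing in $\xi_{uv}$. For $z\ge0$, put $p=p(z)=\Pr(w_{uv}>z)$. Integrals over $z$ are restricted to $p(z)>0$.

In a Poisson batch, select every edge whose $\xi_{uv}$ is the smallest at both endpoints. These edges form a matching. By the Mecke formula, the expected number of them with weight above $z$ is $m^2\int_0^pe^{-2m\xi}d\xi=g(pm)/p$. Hence
$$F(m)\ge\int\frac{g(pm)}p\,dz. \tag{3}$$

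*The optimum.* Let $\mathrm{OPT}'$ be the optimum when each side receives $\mathrm{Poisson}(\lambda_t)$ vertices in step $t$. In that market, let $N_z$ count the left vertices having an edge of weight above $z$. Then $\mathrm{OPT}'\le\int N_z\,dz$.

Let $Z(x)$ count the left vertices alive at $x$ that have such an edge to a right vertex alive at $x$. Then $\mathbb EZ(x)=\Psi(p\mu(x))/p$. Every vertex counted by $N_z$ enters this count at some $H_t$, and almost surely none leaves it at any $H_t$. So $\mathbb EN_z$ is at most the sum of the jumps of $\mathbb EZ$.

The function $\mathbb EZ$ starts at zero and tends to zero. Its jumps therefore sum to its total decrease between jumps, where $\mu'=-\mu$. It follows that
$$\mathbb EN_z\le\int\frac{\Theta(p\mu(x))}p\,dx. \tag{4}$$

*The comparison.* The definition of $m$ telescopes to
$$c\,\mu(x)=\sum_{k\ge0}ce^{-k\beta}\,m(x-k\beta).$$
The coefficients sum to one. Lemma 2 and Jensen's inequality yield
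$$\int\Theta(p\mu)\,dx\le\frac2{c^2}\int h(pc\mu)\,dx\le\frac2{c^2}\int h(pm)\,dx\le\frac2{c^2}\int g(pm)\,dx.$$
Divide by $p$ and integrate over $z$. By (1)–(4), $\mathbb E[\mathrm{ALG}]\ge\gamma^*\mathbb E[\mathrm{OPT}']$.

Finally, keep each original vertex of step $t$ independently with probability $(1-e^{-\lambda_t})/\lambda_t\ge1-\bar\lambda/2$. The kept vertices can be coupled to form a subset of the Poisson market. Each edge of the original optimum is kept with probability at least $(1-\bar\lambda/2)^2\ge1-\bar\lambda$. Thus $\mathbb E[\mathrm{OPT}']\ge(1-\bar\lambda)\mathbb E[\mathrm{OPT}]$. □

**Remark:** The bound has no regret term and does not depend on the number of distribution changes. With Poisson arrivals, the last paragraph of the proof is unnecessary and the guarantee is $\gamma^*$.

## IV. Applying the Framework to Batch and Ostasos

We now turn to stationary markets with general durations. Define
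$$\gamma_b=\frac{\tau_b^2}{b(2\tau-1)},\qquad CR_b=\inf_W\ \liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Batch}_b]}{\mathbb E[\mathrm{OPT}]},$$
where the infimum is over type-based weights.

**Theorem 2.** *In every stationary market, and in both the remain and discard models,*
$$CR_b\ge\min\Big\{1,\frac{\tau-1}{\tau_b}\Big\}\,\gamma_b.$$
*In the discard model, $CR_b\le\gamma_b$, even if the infimum is restricted to i.i.d. weights. In that model, therefore, $CR_b=\gamma_b$ whenever $\tau_b\le\tau-1$.*

Appendix A contains the proof.

**Remark:** The quantity $\gamma_b$ is the fraction of edges that Batch sees in the discard model. When $\tau_b\le\tau-1$, conflicts among valuable edges cause no further worst-case loss. For comparison, suppose that an edge has weight one with a probability $p\to0$, and weight zero otherwise. An $m\times m$ batch is then worth about $pm^2$, while the row-by-row estimate of [1, Lemma 1] gives about $pm(m+1)/2$.

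**Theorem 3.** *For every $C\ge1$ and $\zeta>0$ there is a $\mu_0$ with the following property. In every stationary market with $\mathbb Ed^2\le C\tau^2$ and $\lambda\tau\ge\mu_0$, there are bounded, strictly positive type-based weights on which every clearing policy $A$ satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[A]}{\mathbb E[\mathrm{OPT}]}\le\sup_b\gamma_b+\zeta.$$
*This holds in both models, even if $A$ knows all distributions. The weights can be chosen i.i.d. in the discard model, and also in the remain model if durations are geometric.*

Appendix B contains the proof.

**Remark:** Theorems 2 and 3 show that, in these markets, one batch size chosen from the duration distribution has an asymptotically optimal guarantee among clearing policies. This is a worst-case statement. Learning may still help on a particular weight distribution.

**Corollary 1.** *Consider a stationary market with $\tau\ge4$ and $\mathbb E[d-j\mid d>j]\le\tau$ whenever $s_j>0$. The latter holds, for example, if the hazard rate is nondecreasing. Then $b=\lceil\beta\tau\rceil$ gives $CR_b\ge(1-1/\tau)\gamma^*$.*

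*Proof.* The assumption says that $\tau-\tau_j\le\tau s_j$. Hence $\tau-\tau_{j+1}\le(1-1/\tau)(\tau-\tau_j)$, and so $\tau_b\ge c\tau$. Also $\tau-1\ge c\tau$. Theorem 2 gives
$$CR_b\ge\frac{c^2\tau^2}{2\tau(\beta\tau+1)}\ge(1-1/\tau)\gamma^*.\qquad\square$$

**Corollary 2.** *Fix $\bar\lambda\in(0,1]$ and consider all memoryless markets with i.i.d. weights and $\lambda_t\le\bar\lambda$. In both models, the best competitive ratio of a clearing policy that is given the departure rates lies between $(1-\bar\lambda)\gamma^*$ and $\gamma^*$. The upper bound applies to Ostasos with any set of clearing policies as candidates.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, take $\lambda_t=\bar\lambda$ and $\sigma_t=\sigma=1-1/\tau$. Then $\mathbb Ed^2\le2\tau^2$ and
$$\gamma_b=\frac{(1-\sigma^b)^2}{b(1-\sigma^2)}\le\gamma^*\,\frac{2\ln(1/\sigma)}{1-\sigma^2}.$$
Let $\tau\to\infty$ and apply Theorem 3. □

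## V. Evaluation

Table I evaluates $\gamma_b$ analytically in the limit $\tau\to\infty$. Its last column uses the mean duration as the batch size, as the Batch baseline in [1] does. For fixed $\lambda$, Theorems 2 and 3 show that the third column is the best limiting guarantee of any clearing policy over type-based weights.

**TABLE I: Limiting competitive ratios**

| Duration distribution | Best $b/\tau$ | Best ratio | Ratio at $b=\tau$ |
|---|---|---|---|
| Geometric | $1.256$ | $0.2036$ | $0.1998$ |
| Uniform on $\{1,\dots,2\tau-1\}$ | $4/3$ | $8/27$ | $9/32$ |
| $1$ or $2\tau-1$, equally likely | $2$ | $1/4$ | $1/8$ |

## VI. Related Work

**Batching:** The closest work is [1], whose bound for Batch is sharpened by Theorem 2. Wang et al. [2] analyze adaptive batching on adversarial inputs, where the ratio decays with the maximum duration. Ashlagi et al. [5] prove a ratio of $0.279$ for batching on general graphs in random order, with one deterministic duration. Aouad and Sarıtaç [6] show that batching can be arbitrarily bad in a model with heterogeneous agents.

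Blanchet et al. [7] study a symmetric market with exponential durations and random utilities. They examine threshold and batching policies for a fixed utility distribution as the market grows. Our ratios are worst-case over weight distributions, and they cover general durations or time-varying rates.

**Unrestricted policies:** Arnosti et al. [8] obtain the optimal ratio $1/2$ for finitely many types, stationary Poisson arrivals and exponential durations. Their policies match selected pairs and let other vertices wait, so Theorem 3 does not apply to them.

**Techniques:** The constraints in Lemma 3 adapt the natural linear program of Huang and Shu [9]; similar constraints appear in [8]. Selecting edges that are best at both endpoints follows Preis [10]. The union bound for the event that both endpoints are free is familiar from contention resolution [11]. Lemma 4 combines it with a fixed point and a logarithmic potential, so that the rounding loses nothing.

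## VII. Conclusion

In thick symmetric stationary markets whose durations have a bounded coefficient of variation, choosing clearing times adaptively gives asymptotically the same worst-case guarantee as the best fixed batch size. For memoryless durations, i.i.d. weights and short steps, that guarantee is $0.2036\ldots$, and it survives arbitrary rate changes when the departure rate is known. A better guarantee for Ostasos therefore requires candidates that are not clearing policies. We leave open whether Theorem 1 extends to type-based weights or to unknown departure rates.

## Appendix

### A. Proof of Theorem 2

The lower bound is trivial for $\tau=1$, so let $\tau>1$. Put $m=\lambda\tau_b$, $k=2\lambda(\tau-1)$ and $\alpha=\min\{1,k/(2m)\}$. We will prove that
$$F(m)\ge\alpha m^2\,\frac{\mathbb E[\mathrm{OPT}]}{T\lambda^2(2\tau-1)}. \tag{5}$$
At each clearing of $\mathrm{Batch}_b$, all surviving arrivals of the last $b$ steps are waiting. Lemma 1 gives $\mathbb E[\mathrm{Batch}_b]\ge\lfloor T/b\rfloor F(m)$. So (5) implies the lower bound.

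Both sides of (5) are continuous in $W\in L^1$. We may therefore assume that $W$ is constant on the boxes of a finite product grid. Each side then has finitely many types $a$, with probabilities $\pi_a>0$. Left and right types are regarded as distinct.

Each box $e$ is an edge *class*. It has a probability $\rho_e>0$, a weight $w_e$ and two endpoint types. Write $e\sim a$ if $a$ is one of them. For a set $S$ of classes and a vector $y$ indexed by classes, put
$$\rho_a(S)=\frac1{\pi_a}\sum_{e\in S,\,e\sim a}\rho_e,\qquad y_a(S)=\frac1{\pi_a}\sum_{e\in S,\,e\sim a}\rho_ey_e.$$

**Lemma 3.** *Define $y_e$ so that the optimum contains $T\lambda^2(2\tau-1)\rho_ey_e$ edges of class $e$ in expectation. Then $y_a(S)\le(1-e^{-k\rho_a(S)})/k$ for all $a$ and $S$.*

*Proof.* Put $r=\rho_a(S)$. Fix a vertex of type $a$ that arrives in step $t$ with duration $d$. For $j\ge0$, step $t-j$ gives it an edge with class in $S$ with probability at most $\lambda s_jr$. Each of the next $d-1$ steps does so with probability at most $\lambda r$. These events are independent.

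For $0<s\le1$ we have $1-\lambda sr\ge(1-\lambda r)^s$. By Jensen's inequality, the vertex has no such edge with probability at least
$$\mathbb E(1-\lambda r)^{\tau+d-1}\ge(1-\lambda r)^{2\tau-1}.$$
The optimum uses each vertex at most once, so
$$y_a(S)\le\frac{1-(1-\lambda r)^{2\tau-1}}{\lambda(2\tau-1)}=\int_0^r(1-\lambda s)^{2\tau-2}ds\le\int_0^re^{-ks}ds.\qquad\square$$

**Lemma 4.** *Suppose that $y\ge0$ and $2m\,y_a(S)\le1-e^{-2m\rho_a(S)}$ for all $a$ and $S$. Then a Poisson batch of size $m$ has a random matching with exactly $m^2\rho_ey_e$ edges of each class $e$ in expectation.*

*Proof.* Let $L$ be the number of classes plus one. Given parameters $\theta_e\in[0,L]$, give each edge of class $e$ an independent uniform label in $[\theta_e,\theta_e+1]$. Scan the edges with labels below $L$ in increasing order, and take an edge if both endpoints are free. Write $m^2\rho_ex_e(\theta)$ for the expected number of edges of class $e$ that are taken.

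*A fixed point.* For each $\theta$, the labels are almost surely distinct and different from $L$. By dominated convergence, $x(\theta)$ is continuous. Brouwer's theorem gives a fixed point of the map
$$\theta_e\mapsto\min\{L,\max\{0,\theta_e+x_e(\theta)-y_e\}\}.$$
At this fixed point there are three cases.

- If $0<\theta_e<L$, then $x_e=y_e$.
- If $\theta_e=L$, then $0=x_e\ge y_e$, so again $x_e=y_e$.
- If $\theta_e=0$, then $x_e\le y_e$.

Suppose that $x_f<y_f$ for some class $f$, so that $\theta_f=0$. The label intervals have total length less than $L$. Choose $r\in(0,L)$ outside all of them, and let $S$ be the set of classes whose intervals lie below $r$. Then $f\in S$.

*The scan up to label $r$.* Let $z_a(t)$ be the probability that a vertex of type $a$, added to the batch, is matched at a label below $t$. For a class $e$ with endpoint types $a,a'$, add one vertex of each type and omit the edge between them. Let $\varphi_e(t)$ be the probability that neither is matched below $t$.

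Until one of the two added vertices is matched, the scan makes the same choices as it would without either of them. Whichever is matched first would thus be matched at the same label if it were added alone. Hence
$$\varphi_e(t)\ge1-z_a(t)-z_{a'}(t). \tag{6}$$

Let $\chi_e$ be the indicator of $[\theta_e,\theta_e+1]$. For $t\le L$, the Mecke formula gives
$$x_e=\int_0^L\chi_e\varphi_e\,ds,\qquad z_a(t)=\frac m{\pi_a}\sum_{e\sim a}\rho_e\int_0^t\chi_e\varphi_e\,ds.$$
In particular, $z_a(r)=m\,x_a(S)\le m\,y_a(S)<\frac12$. The first inequality is strict when $f\sim a$.

*A potential.* On $[0,r]$, define
$$\Phi(t)=-\sum_a\pi_a\ln(1-2z_a(t)),$$
summing over the types of both sides. Put $B_a=1-2z_a>0$. By (6), for almost every $t$,
$$\Phi'=2m\sum_e\rho_e\chi_e\varphi_e\Big(\frac1{B_a}+\frac1{B_{a'}}\Big)\ge m\sum_e\rho_e\chi_e(B_a+B_{a'})\Big(\frac1{B_a}+\frac1{B_{a'}}\Big)\ge4m\sum_e\rho_e\chi_e.$$
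Integration gives $\Phi(r)\ge4m\sum_{e\in S}\rho_e$. The hypothesis, however, gives
$$\Phi(r)<-\sum_a\pi_a\ln(1-2m\,y_a(S))\le2m\sum_a\pi_a\rho_a(S)=4m\sum_{e\in S}\rho_e.$$
This contradiction shows that $x=y$. □

Let $y$ be the vector of Lemma 3. We check that $\alpha y$ satisfies the hypothesis of Lemma 4. If $2m\le k$, this holds because $(1-e^{-kr})/k$ is nonincreasing in $k$. If $2m>k$, then
$$2m\alpha\,y_a(S)=k\,y_a(S)\le1-e^{-k\rho_a(S)}\le1-e^{-2m\rho_a(S)}.$$
Therefore $F(m)\ge\alpha m^2\sum_e\rho_ey_ew_e$, which is (5).

For the upper bound, let each weight independently be one with probability $p$ and zero otherwise. In the discard model, a batch earns at most $p\lambda^2\tau_b^2$ in expectation. The optimum can take every unit edge that meets no other unit edge. Degrees in the market extended to all integer times are almost surely finite. By monotone convergence, such edges occur at rate $(1-o(1))p\lambda^2(2\tau-1)$ as $p\to0$. Hence $CR_b\le\gamma_b$. □

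### B. Proof of Theorem 3

We make valuable edges rare at each vertex but numerous in the whole pool. The optimum then collects almost all of them, while their number fluctuates too little for a policy to profit from timing.

**The instance.** Fix $0<\varepsilon\le1/(16C)$ and put $\mu=\lambda\tau$. Below, $o(\cdot)$ refers to $\mu\to\infty$ with $\varepsilon$ and $C$ fixed, uniformly over the market. Note that $\tau\ge\mu$.

Each vertex is independently *special* with probability $\delta$. For the two claims about i.i.d. weights, take $\delta=1$. Otherwise take $\delta=\varepsilon^2$. Put
$$\Lambda=\delta\lambda,\qquad n=\delta\mu,\qquad p=n^{-3/2},\qquad \kappa=p\Lambda^2\tau,$$
so that $\kappa\tau=\sqrt n$. Each pair of opposite special vertices is independently *heavy* with probability $p$. Set
$$w_{uv}=\mathbf 1\{uv\text{ is heavy}\}+\frac{\varepsilon\kappa}\lambda\,(1+\text{number of special endpoints}).$$
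The second term contributes at most $3\varepsilon\kappa T$ to the expected reward of any policy.

**The optimum.** Heavy edges appear at rate $p\Lambda^2(2\tau-1)=(2-o(1))\kappa$. Pairs of heavy edges with a common endpoint appear at rate at most
$$p^2\Lambda^3\,\mathbb E(\tau+d)^2\le(3+C)\,pn\,\kappa=o(\kappa).$$
Deleting one edge from each such pair leaves a matching. Thus
$$\liminf_{T\to\infty}\mathbb E[\mathrm{OPT}]/T\ge(2-o(1))\kappa. \tag{7}$$

**Fresh and stale edges.** Divide time into cells $1,2,\dots$ of length $\Delta=\lceil\varepsilon\tau\rceil$. For large $\mu$ we have $\Delta\le2\varepsilon\tau$. Regard the start as a clearing in cell $0$.

Consider a clearing in cell $j$ whose predecessor lies in cell $i$. A heavy edge matched at this clearing is *fresh* if both endpoints arrived in cell $i-1$ or later. Otherwise it is *stale*. Put $\Gamma=\sup_b\tau_b^2/b\le\tau$.

**Lemma 5.** *Every clearing policy matches at most $(T+\Delta)\kappa\,(\Gamma/\tau+O(\varepsilon)+o(1))$ fresh edges in expectation. The constant in $O(\varepsilon)$ is absolute.*

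*Proof.* For $0\le i\le j$, consider the special vertices that arrive in cells $i-1,\dots,j$ and are present at some step of cell $j$. Let $X_{ij}$ count the heavy pairs among them. This variable does not depend on the policy.

Put $\ell=(j-i)\Delta$. Each side has at most $\Lambda(\tau_\ell+2\Delta)\le2n$ such vertices in expectation. Since $\tau_\ell\le\ell$,
$$\mathbb EX_{jj}\le4p\Lambda^2\Delta^2\le8\varepsilon\kappa\Delta,\qquad \mathbb EX_{ij}\le p\Lambda^2\ell(\Gamma+8\Delta)\quad(i<j).$$
Let $K=\lceil\varepsilon^{-2}\rceil$. If $j-i>K$, we instead use $X_{ij}\le X_{0j}$ and $\mathbb EX_{0j}\le4\kappa\tau\le4\varepsilon\kappa\ell$.

Given the two vertex counts $M$ and $N$, the variable $X_{ij}$ is $\mathrm{Binomial}(MN,p)$. The counts are independent, and each has variance at most its mean. Hence $\operatorname{Var}X_{ij}=O(pn^2+p^2n^3)=O(\sqrt n)$.

Let $R_j$ be the sum of $|X_{ij}-\mathbb EX_{ij}|$ over $i=0$ and $\max\{1,j-K\}\le i<j$. Then $\mathbb ER_j=O(Kn^{1/4})$. This is $o(\kappa\Delta)$, because $\kappa\Delta\ge\varepsilon\sqrt n$.

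The clearings in cell $j$ whose predecessors are also in cell $j$ together match at most $X_{jj}$ fresh edges. At most one clearing in cell $j$ has its predecessor in a cell $i<j$. Whatever $i$ is, that clearing matches at most $\kappa\ell(\Gamma/\tau+16\varepsilon)+R_j$ fresh edges. The lengths $\ell$ of these clearings sum to at most $T+\Delta$. Summing over cells proves the lemma. □

**Lemma 6.** *In each case of Theorem 3, every clearing policy matches $o(\kappa)(T+\Delta)$ stale edges in expectation.*

*Proof.* A stale edge has an endpoint that was left over at the preceding clearing. In the discard model there are no stale edges. Two cases remain.

*Remain model, geometric durations, $\delta=1$.* Weights are positive, so every clearing empties one side. A stale edge therefore joins a leftover vertex to a vertex that arrived after the preceding clearing.

Just before the arrivals of step $t$, let $J_t$ count the waiting vertices that have been through a clearing. They all lie on one side. Since the policy is online, the expected number of stale edges is at most $p\lambda\sum_t\mathbb EJ_t$.

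At the same moment, let $I_t$ be the number of waiting left vertices minus the number of waiting right vertices. Put $\sigma=1-1/\tau$. This difference evolves as follows.

- Arrivals add a centered variable of variance at most $2\lambda$.
- A clearing leaves the difference unchanged.
- Departures multiply its conditional mean by $\sigma$ and add expected variance at most $(1-\sigma)2\mu=2\lambda$.

Thus $\mathbb EI_{t+1}^2\le\sigma^2\mathbb EI_t^2+4\lambda$, and so $\mathbb EI_t^2\le4\mu$.

The other waiting vertices are those that arrived after the last clearing and are still present. Their imbalance is a partial sum, taken backward from step $t-1$, of independent centered variables with total variance at most $2\mu$. By Doob's inequality, the largest squared partial sum has mean at most $8\mu$. Hence $\mathbb EJ_t\le2\sqrt\mu+\sqrt{8\mu}\le5\sqrt\mu$. Stale edges occur at rate at most $5p\lambda\sqrt\mu=5\kappa/\sqrt\mu$.

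*Remain model, general durations, $\delta=\varepsilon^2$.* Suppose that a special left vertex $u$ is left over at a clearing. Then that clearing matches every waiting right vertex to a special left vertex. Otherwise, giving that right vertex to $u$ would increase the weight.

Let $A_i$ count the right vertices that arrive in cell $i-1$ with duration at least $2\Delta$. Let $B_i$ count the special left vertices present at some step of cells $i-1$ and $i$.

Suppose that $u$ arrives before cell $i-1$ and is left over at a clearing in cell $i$. Each vertex counted by $A_i$ meets its first clearing no later than this one, and $u$ is left over there too. It is therefore matched to a vertex counted by $B_i$. So $A_i\le B_i$, and the number of such vertices $u$ is at most $B_i\mathbf 1\{A_i\le B_i\}$.

The Paley–Zygmund inequality gives $\Pr(d>\tau/2)\ge1/(4C)$. Since $2\Delta\le\tau/2$,
$$\mathbb EA_i\ge\frac{\varepsilon\mu}{4C}\ge4\varepsilon^2\mu,\qquad \mathbb EB_i\le\Lambda(\tau+2\Delta)\le2\varepsilon^2\mu.$$
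Both counts are sums of independent Bernoulli variables. By Chernoff bounds, $\Pr(A_i\le B_i)$ is exponentially small in $\mu$. The Cauchy–Schwarz inequality then gives $\mathbb E[B_i\mathbf 1\{A_i\le B_i\}]=o(1)$, which is $o(\kappa\Delta)$.

The same bound holds with the sides exchanged. Every stale edge has such a vertex $u$ as an endpoint, so summing over cells proves the lemma. □

By Lemmas 5 and 6 and by (7), every clearing policy has limiting ratio at most
$$\frac\Gamma{2\tau}+O(\varepsilon)+o(1)\le\sup_b\gamma_b+O(\varepsilon)+o(1).$$
Choosing first $\varepsilon$ and then $\mu_0$ proves Theorem 3. □
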